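# Causal Inference With Interference: Replacing Stratified Interference by Observed Transmission Lineages

Claude

*Autonomous unpublished manuscript*

Under interference, the variance of an estimated causal effect cannot in general be estimated without bias. The usual remedy in two-stage trials is to assume stratified interference, which is implausible for infectious diseases. This article replaces that assumption with an observation, namely, which cases descend from the same introduction of the pathogen. Infection is assumed to follow the fastest route through an arbitrary, unknown contact network, with each delay determined by the treatments and independent characteristics of the two individuals involved. Under Bernoulli assignment, the sum of squared lineage totals is a conservative variance estimator for an estimated risk in every finite population. When transmission is monotone, a version of this estimator is conservative for direct, indirect, and overall effects, even if infection crosses group boundaries. Total effects require separated groups or a factor of two. Under monotonicity, regularity conditions, and a Lyapunov condition on lineage sizes (strengthened by factors for chain length and log population size), Wald intervals are asymptotically valid with a fixed number of groups, under Bernoulli or fixed-size assignment. One group suffices for the direct effect. Intervals comparing groups are conditional on the first-stage assignment. Without lineages, valid intervals can be forced to be longer by a power of the population size.

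KEY WORDS: Cluster-robust variance; Contagion; Disjoint occurrence; Potential outcomes; Two-stage randomization; Vaccine.

## 1. INTRODUCTION

### 1.1 Background and Outline

A confidence interval ordinarily rests on replication. In a vaccine trial it is unclear what has been replicated, because the participants infect one another. Hudgens and Halloran (2008), hereafter HH, gave unbiased estimators of direct, indirect, total, and overall effects in two-stage randomized trials. They then observed that the outcomes in a group amount to a single systematic sample, so that no generally unbiased variance estimator exists. To proceed they assumed *stratified interference*: an individual is affected by how many other group members are treated, but not by which ones. For an infection, this says that vaccinating a spouse and vaccinating a stranger are interchangeable. HH listed other interference structures and confidence intervals as open problems.

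Later work has mostly followed two routes. The first uses many groups. Tchetgen Tchetgen and VanderWeele (2012) gave intervals without stratified interference, whose width shrinks with the number of groups. Liu and Hudgens (2014) gave limit theorems for many groups and, under stratified interference, for a few large groups.

The second route uses information about who can affect whom. This may be an exposure mapping (Aronow and Samii 2017), decay along an observed network (Leung 2022), or a random graph model (Li and Wager 2022). Recent general variance estimators also draw on such information (He and Tchetgen Tchetgen 2026; Klosin and Roth 2026; Park and Wager 2026). Sävje, Aronow, and Hudgens (2021) and Chin (2019) allow an unknown structure. However, they require the dependence, or its strong part, to be sparse, and their variance corrections require a measure of its extent. Central limit theorems for epidemics are available for particular mixing models (e.g., Ball 2021).

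This article takes a third route, which needs neither many groups nor knowledge of the network. Call the cases that descend from one introduction a *lineage*. Pathogen sequencing and contact tracing provide information on lineages, and their use in vaccine trials has been proposed for other purposes (Kahn, Wang, Leavitt, Hanage, and Lipsitch 2021). Treating outbreaks or incidents as units is familiar when they are *assumed* independent (Farrington, Kanaan, and Gay 2003; Kegler 2007). Lineages in one community are not independent. They compete for the same susceptibles, and their membership is itself an outcome of treatment. We show that they can nevertheless serve as clusters.

Section 2 gives the transmission model and Section 3 the estimands. Section 4.2 establishes finite-population variance bounds. The first is a short application of the disjoint occurrence inequality of percolation theory (van den Berg and Kesten 1985; Reimer 2000). Causal contrasts need more care, because the usual cluster-robust formula can be anticonservative. Section 4.3 contains the main result. For monotone transmission and regular designs, Wald intervals are asymptotically valid under the Lyapunov condition that one would impose on independent clusters, strengthened by factors for chain length and log population size. Section 4.4 shows what is lost without lineages. Examples follow in Section 5, and the Appendix contains the proofs.

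### 1.2 Motivating Example

In group 5 of the hypothetical cholera trial of HH (their table 2), there are 92 cases among 13,130 placebo recipients and 15 among 5,627 vaccinees. The estimated direct effect is 4.34 per 1,000, with standard error 1.00 under stratified interference.

These 107 cases might come from 107 separate introductions. They might also all descend from one person, whose vaccination would have prevented every one of them. In the second event, a new randomization could easily have produced no cases, and a standard error of 1.00 is far too small. The table cannot distinguish the two situations, but the lineages can.

## 2. PRELIMINARIES

### 2.1 Potential Outcomes

Individuals $j=1,\dots,n$ belong to $N\ge1$ groups $G_1,\dots,G_N$ of sizes $n_1,\dots,n_N$. Let $Z_j\in\{0,1\}$ indicate vaccination. Let $U_j$ be a random vector holding the other determinants of transmission for individual $j$, such as an infectious period and times of contact with each other person. Write $\omega_j=(Z_j,U_j)$ and $\omega=(\omega_1,\dots,\omega_n)$. Follow-up is the time interval $[0,1]$.

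*Assumption 1 (Transmission).* The $U_j$ are independent of one another and of the treatment assignments. There are Borel functions
$$a_j(\omega_j)\in[0,\infty],\qquad d_{jk}(\omega_j,\omega_k)\in(0,\infty],\qquad c_j(\omega_j)\in\{0,1\}$$
that determine the outcomes as follows. A *path* is a sequence $(j_1,\dots,j_m)$ of $m\ge1$ distinct individuals. Its *time* is $a_{j_1}+d_{j_1j_2}+\dots+d_{j_{m-1}j_m}$, and it is *open* if its time is at most 1. Individual $j$ is infected if an open path ends at $j$. The outcome is $Y_j=c_j(\omega_j)$ if $j$ is infected and $Y_j=0$ otherwise.

Here $a_j$ is the time of infectious exposure from outside the population, and $d_{jk}$ is the delay from the infection of $j$ to infectious contact with $k$. The indicator $c_j$ says whether an infection is recorded as a *case*, so unrecorded carriers are allowed. This is a timed version of the percolation representation of an epidemic (Kenah and Robins 2007).

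None of these functions is known to the investigator, and they may differ arbitrarily across individuals and pairs. The vaccine may alter susceptibility, infectiousness, and disease. Transmission between groups is allowed. If the $U_j$ are constants, the potential outcomes $Y_j(\mathbf z)$ are fixed, as in HH.

The *chain* $W_j(\omega)$ is the fastest open path ending at $j$, and is empty if $j$ is not infected. To break ties, give each individual and each ordered pair its own power of 2. Score a path by adding the values for its first individual and its successive pairs, and prefer the lower score. The *lineage* $L_r$ is the set of cases whose chain starts at individual $r$.

The data consist of the treatments, the outcomes, and the partition of the cases into lineages. Neither the chains nor the identity of the introducing individuals need be observed.

Some results use a second assumption.

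*Assumption 2 (Monotonicity).* Each $U_j$ has independent coordinates. In every coordinate of their arguments, $a_j$ and $d_{jk}$ are nondecreasing and $c_j$ is nonincreasing.

With fixed potential outcomes, this says only that vaccination never hastens an infectious contact or turns an unrecorded infection into a case. It also covers susceptible–exposed–infective–removed models with independent latent periods, infectious periods, and contact times, and with a protective leaky or all-or-none vaccine.

### 2.2 Treatment Assignment Mechanisms

The first stage assigns each group to a strategy $\psi$ or $\phi$, which determines its coverage $\alpha_i\in(0,1)$. Let $S_i$ indicate assignment to $\psi$. Under *Bernoulli* assignment in the second stage, the $Z_j$ are independent, with $\Pr(Z_j=1)=\alpha_i$ for $j\in G_i$. Under *mixed* assignment, the design of HH, a simple random sample of $K_i=\alpha_in_i$ members is vaccinated, independently across groups.

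Except in the corollary to Theorem 2, all probabilities are conditional on the first stage.

## 3. CAUSAL ESTIMANDS

Define the group average potential outcomes
$$\overline Y_i(z)=\frac1{n_i}\sum_{j\in G_i}E(Y_j\mid Z_j=z),\qquad \overline Y_i=\frac1{n_i}\sum_{j\in G_i}E(Y_j).$$
Let $\overline Y(z;\psi)$ and $\overline Y(\psi)$ be their averages over the groups assigned $\psi$, and likewise for $\phi$. We call all these quantities *risks*. The group direct effect is $\overline Y_i(0)-\overline Y_i(1)$. The direct, indirect, total, and overall effects are
$$\overline{CE}^D=\overline Y(0;\psi)-\overline Y(1;\psi),\qquad \overline{CE}^I=\overline Y(0;\phi)-\overline Y(0;\psi),$$
$$\overline{CE}^T=\overline Y(0;\phi)-\overline Y(1;\psi),\qquad \overline{CE}^O=\overline Y(\phi)-\overline Y(\psi).$$

*Remark.* Call the groups *separated* if $d_{jk}\equiv\infty$ for $j$ and $k$ in different groups. The group-level quantities are then those of HH, averaged over the $U_j$. The four displayed effects average over the first stage to the population effects of HH, and equal them when the groups share the same average potential outcomes. Without separation, they describe the realized allocation of strategies, contamination included.

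## 4. INFERENCE

### 4.1 Estimators

Under either mechanism, the group risks are estimated without bias by
$$\widehat Y_i(0)=\frac{\sum_{j\in G_i}(1-Z_j)Y_j}{n_i(1-\alpha_i)},\qquad \widehat Y_i(1)=\frac{\sum_{j\in G_i}Z_jY_j}{n_i\alpha_i},\qquad \widehat Y_i=\frac{\sum_{j\in G_i}Y_j}{n_i}.$$
Substitution gives unbiased estimators of the other quantities in Section 3. Under mixed assignment these are the estimators of HH. Each has the form
$$F=\sum_{j=1}^n w_j(Z_j)Y_j$$
with known weights $w_j(0)$ and $w_j(1)$, and its estimand is $E(F)$.

### 4.2 Variance Estimators

Let $w_j^+$ and $w_j^-$ be the positive and negative parts of $w_j$. Define the *lineage variance estimator*
$$\widehat V=\sum_r\big\{(F_r^+)^2+(F_r^-)^2\big\},\qquad F_r^\pm=\sum_{j\in L_r}w_j^\pm(Z_j).\tag{1}$$

**Theorem 1.** Under Assumption 1 and Bernoulli assignment,
$$\operatorname{Var}(F)\le E(\widehat V)\tag{2}$$
whenever the weights are nonnegative, and $\operatorname{Var}(F)\le2E(\widehat V)$ for arbitrary weights. Inequality (2) also holds under mixed assignment if Assumptions 1 and 2 hold, the $U_j$ are constants, and $w_j(0)\ge w_j(1)\ge0$ for all $j$.

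*Remark.* The constant in (2) cannot be lowered. Suppose the population splits into sets with no transmission between them. Suppose each set has just one member who can be infected from outside, and contains a case with probability at most $\epsilon$. Under Bernoulli assignment the $F_r^+$ are then independent, and $(EF_r^+)^2\le\epsilon E\{(F_r^+)^2\}$ by the Cauchy–Schwarz inequality. Hence $\operatorname{Var}(F)\ge(1-\epsilon)E(\widehat V)$ for nonnegative weights, whatever the transmission within sets.

**Theorem 2.** Under Assumptions 1 and 2 and Bernoulli assignment, (2) holds for the estimators of the group direct effect, $\overline{CE}^D$, $\overline{CE}^I$, and $\overline{CE}^O$. It holds for the estimator of $\overline{CE}^T$ if the groups are separated.

*Remark.* For independent clusters one could use $\sum_r(F_r^+-F_r^-)^2$ in place of (1). For lineages this is invalid, as the following example shows. Take coverage $1/2$ and the direct-effect weights, scaled to $\pm2$. Two unrecorded carriers are each infected at time 0 if unvaccinated. Each carrier, when infected, infects the unvaccinated members of its own set of $m$ people. In a third set of $m$ people, the unvaccinated are infected from outside at time 0, and the vaccinated are infected by the first infected carrier to reach them. Each carrier is the faster one for half of this set.

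Assumptions 1 and 2 hold. Up to errors of order $m^{1/2}$ in root mean square, $F$ is $2m$ if both carriers are infected and $m$ otherwise. To the same accuracy, each carrier's signed lineage total is $m/2$ if both are infected and 0 otherwise. Thus $\operatorname{Var}(F)\sim3m^2/16$, whereas $E\sum_r(F_r^+-F_r^-)^2\sim m^2/8$.

HH's variance estimators for population risks and direct effects contain a within-group term that relies on stratified interference (their theorems 4 and 6). That term can now be replaced.

**Corollary.** Suppose Assumptions 1 and 2 hold and the groups are separated. Suppose a simple random sample of $C\ge2$ groups receives $\psi$, and the second stage is Bernoulli. Let $F_i$ be a risk or direct effect estimator for group $i$, with lineage variance estimator $\widehat V_i$. Let $s^2$ be the sample variance of the $F_i$ over the groups assigned $\psi$. Then, over both stages of randomization,
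$$E\Big\{\Big(1-\frac CN\Big)\frac{s^2}C+\frac1{CN}\sum_iS_i\widehat V_i\Big\}\ge\operatorname{Var}\Big(\frac1C\sum_iS_iF_i\Big).$$

### 4.3 Confidence Intervals

Consider a sequence of trials with $n\to\infty$, in which the transmission model may change arbitrarily with $n$. Let $F$ be one of the estimators of Section 4.1. Cases in groups that do not enter $F$ are ignored; formally, set $c_j\equiv0$ in those groups. Define
$$m_p=E\sum_r|L_r|^p,\qquad \kappa=m_3/m_2^{3/2},$$
where we take $m_2>0$. Let $\ell$ be an integer such that, whatever the value of $\omega$, no chain has more than $\ell$ members. If every delay is at least $\epsilon$, one can take $\ell=1+\lfloor1/\epsilon\rfloor$. Thus $\ell$ is bounded when follow-up is fixed and there is a minimum latent period, although we allow it to grow.

*Assumption 3.* The number of groups is fixed, and for some constant $\rho>0$:

(a) $n_i\ge\rho n$ and $\rho\le\alpha_i\le1-\rho$ for every $i$;

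(b) $n^2E(\widehat V)\ge\rho\, m_2$;

(c) $\kappa\,\ell^{5/2}\log n\to0$.

Part (b) says that the arms used by $F$ carry a nonnegligible share of the squared lineage sizes. For direct and overall effects it holds automatically with $\rho\le1/(2N^2)$. In part (c), $\kappa$ is the Lyapunov ratio of the lineage sizes. No separate condition is placed on degrees, distances, or the number of individuals who can affect a given outcome.

Below, $N(0,0)$ denotes the point mass at zero.

**Theorem 3.** Under Assumptions 1 and 3 and Bernoulli assignment, $\widehat V/E(\widehat V)\to1$ in probability. Along any subsequence on which $\operatorname{Var}(F)/E(\widehat V)\to\sigma^2$,
$$\{F-E(F)\}/\widehat V^{1/2}\to N(0,\sigma^2)\quad\text{in distribution.}$$

**Theorem 4.** Suppose Assumptions 1–3 hold under mixed assignment. Let $\bar\sigma^2$ be the limit superior of $\operatorname{Var}(F)/E(\widehat V)$ computed under Bernoulli assignment with the same coverages. Then, under mixed assignment, every subsequence has a further subsequence along which $\{F-E(F)\}/\widehat V^{1/2}$ converges in distribution to $N(0,\sigma^2)$ for some $\sigma^2\le\bar\sigma^2$.

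Theorems 1 and 2 bound the limiting variances. Applying Theorem 3 or 4 along subsequences therefore gives the main result. Let $z_{1-\delta/2}$ be the standard normal quantile.

**Corollary.** Under Assumptions 1–3, with Bernoulli or mixed assignment,
$$\liminf_{n\to\infty}\Pr\big\{|F-E(F)|\le z_{1-\delta/2}\widehat V^{1/2}\big\}\ge1-\delta\tag{3}$$
for every risk and for the direct, indirect, and overall effects. For the total effect, (3) holds if the groups are separated or if $\widehat V$ is doubled. Under Bernoulli assignment, Assumption 2 is not needed for risks, nor for any effect if $\widehat V$ is doubled.

*Remark.* Merging lineages can only increase (1). Hence (2) and (3) remain true if lineages that cannot be told apart are merged, by any data-dependent rule. Splitting a true lineage is not protected in this way.

### 4.4 Inference Without Lineages

Consider one group under Bernoulli assignment with coverage $1/2$, and fix $0<\beta<1/2$. Let $\mathcal M_n$ be the class of models that satisfy Assumptions 1 and 2 with $\ell=2$ and $\overline Y_1\ge1/4$, and in which no lineage can exceed $2n^\beta$ cases.

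In this class $m_2\ge n/4$ and $\kappa\le4n^{\beta-1/2}$. The 95% interval (3) for $\overline Y_1$ is therefore asymptotically valid uniformly over $\mathcal M_n$. In a model with no transmission, its length is at most $4n^{-1/2}$.

**Theorem 5.** Suppose an interval computed from treatments and outcomes alone covers $\overline Y_1$ with probability at least .9 throughout $\mathcal M_n$. Then, for large $n$, there is a model in $\mathcal M_n$ with no transmission under which its length is at least $n^{(\beta-1)/2}/11$ with probability at least $1/2$.

## 5. EXAMPLES

### 5.1 Heterogeneous Mixing

Suppose all infections are recorded and $\ell$ is bounded. Suppose $d_{jk}$ is finite only if a contact event of probability $p_{jk}$ occurs. Let these events be independent of one another and of the outside exposures, with $\sum_kp_{jk}$ bounded uniformly in $j$ and $n$. The matrix $(p_{jk})$ is otherwise arbitrary. It may combine households, schools, and casual contacts, and all its entries may be positive.

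Let $\lambda$ be the expected number of individuals with $a_j\le1$. By comparison with a branching process, the number of people within $\ell-1$ contacts of a given person has bounded third moment. Thus $m_3=O(\lambda)$ and $m_2\ge\lambda$. Assumption 3(c) holds as soon as $\lambda/\log^2n\to\infty$, and the interval requires no knowledge of $(p_{jk})$.

### 5.2 Vaccines

Table 1 returns to the data of Section 1.2 with three hypothetical partitions of the cases. In the intermediate partition, the lineages' (placebo, vaccine) counts are $(1,0)$ forty times, $(0,1)$ seven times, $(2,0)$ eight times, $(4,1)$ four times, and $(10,2)$ twice. For the direct effect this gives $\widehat V=336/13{,}130^2+19/5{,}627^2$.

Table 1. Standard errors per 1,000 for the data of Section 1.2

| Variance estimator | Placebo risk (7.01) | Direct effect (4.34) |
|---|---|---|
| Stratified interference | .40 | 1.00 |
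| 107 lineages | .73 | 1.00 |
| 61 lineages | 1.40 | 1.60 |
| One lineage | 7.01 | 7.50 |

When every case is a separate introduction, the standard error of the direct effect agrees with that of HH to the accuracy shown. The standard error of the risk is larger because (1) has no finite population correction. With one lineage, the standard error is as large as the estimate, and the normal approximation should not be relied on.

## 6. DISCUSSION

HH showed that treatments and outcomes alone do not reveal the variance of an estimator under interference. For outcomes transmitted as in Assumption 1, the lineage partition is enough to bound it. Under Assumptions 2 and 3, the partition also yields asymptotically valid Wald intervals, even from a single group.

The results have several limits. The intervals require many introductions, none of them dominant, and the bound can be very conservative when most cases would have been infected by another route anyway. Assumption 1 excludes behavioral responses to the epidemic and delays that depend on calendar time. Shared influences must be treated as fixed features of the population. Finally, lineages address variation given the first stage. They do not remove the uncertainty that comes from randomizing a few dissimilar groups.

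It remains open whether the factors $\ell^{5/2}$ and $\log n$ can be removed from Assumption 3, and whether Theorem 4 holds without monotonicity. Extensions to partially sequenced cases would also be useful.

## APPENDIX: PROOFS OF THEOREMS 1–5

### A.1 Preliminary Results

A set of individuals *certifies* an event at $\omega$ if the event holds at every configuration that agrees with $\omega$ on that set. Let $A\square B$ be the event that $A$ and $B$ are certified by disjoint sets. Let $\omega'$ be an independent copy of $\omega$. Let $\omega^J$ be $\omega$ with $\omega_u$ replaced by $\omega'_u$ for $u\in J$, and put $\Delta_uf=f(\omega)-f(\omega^u)$. We use four published results.

1. *Disjoint occurrence.* If the $\omega_j$ are independent, then $\Pr(A\square B)\le\Pr(A)\Pr(B)$ for Borel events (Reimer 2000; Arratia, Garibaldi, and Hales 2018, applied after coding each $\omega_j$ as a real number). The inequality also holds for decreasing events of $\mathbf Z$ under mixed assignment (van den Berg and Jonasson 2012, thm. 1.2 and sec. 3.2, with 0 and 1 interchanged).
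2. *Harris's inequality.* Two bounded nonincreasing functions of independent real variables have nonnegative covariance (Harris 1960).
3. *The Efron–Stein inequality.* If the $\omega_j$ are independent, then $\operatorname{Var}(f)\le\frac12\sum_uE(\Delta_uf)^2$ (Steele 1986).
4. *The martingale central limit theorem.* Consider an array of martingale differences. If the sum of third absolute moments tends to 0 and the sum of conditional variances tends in probability to a constant $\sigma^2$, then the sum tends in distribution to $N(0,\sigma^2)$ (Hall and Heyde 1980, cor. 3.1 and the remarks following it).

Write $X_j=w_j(Z_j)Y_j$. We identify a chain with its set of members when convenient.

**Lemma 1.** (a) If $k$ lies on $W_j$, then $W_k$ is the initial segment of $W_j$ ending at $k$. Hence cases in different lineages have disjoint chains.

(b) If two configurations agree at every individual who lies on the chain of $j$ in either of them, then $W_j$ and $X_j$ are the same in both.

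*Proof.* (a) Otherwise, replace the initial segment by $W_k$. If no individual is repeated, the result is a path that is faster, or equally fast with a lower score. If there is a repetition, deleting loops gives a strictly faster path, because delays are positive. Either conclusion contradicts the choice of $W_j$. It follows that two chains that meet have the same first member.

(b) If both chains are empty there is nothing to prove. A nonempty chain has the same time in both configurations, so it is open in both. Thus both chains are nonempty and each is at least as good as the other, so they coincide. As $j$ lies on the chain, $\omega_j$ is also unchanged. ∎

The next lemma bounds the number of individuals whose resampling could change a given outcome. The counting argument adapts Razborov's (1995) proof of the switching lemma. For related bounds on Boolean functions, see Gopalan, Servedio, Tal, and Wigderson (2016).

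**Lemma 2.** Suppose the $\omega_u$ are independent, and let
$$R_j=W_j(\omega)\cup\{u:u\in W_j(\omega^u)\}.$$
If $u\notin R_j$, then $W_j$ and $X_j$ agree at $\omega$ and $\omega^u$. For every integer $h\ge1$,
$$\Pr\{|R_j|\ge(2h+1)\ell\}\le2^{-h}.$$

*Proof.* The first claim is Lemma 1(b). For the second, drop the subscript $j$ and let $R=\{u:u\in W(\omega^u)\}$. Call a set $J$ of size $h$ *critical* if $W(\omega^I)$ meets $I$ for every nonempty $I\subseteq J$.

Exchanging $\omega_u$ and $\omega'_u$ for all $u\in J$ preserves their joint distribution. So the probability that $J$ is critical equals the probability that
$$W(\omega^I)\text{ meets }J\setminus I\quad\text{for every }I\subsetneq J.$$
Any $J$ with this property can be built from $I=\emptyset$ by adding, $h$ times, a member of the current $W(\omega^I)$. There are at most $\ell^h$ such sets. Hence the expected number of critical sets is at most $\ell^h$.

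Now suppose $|R|\ge2h\ell$. Choose $u_1,\dots,u_h\in R$ in turn, with $u_i$ outside $W(\omega^{u_1})\cup\dots\cup W(\omega^{u_{i-1}})$. The $u_i$ are distinct. There are at least $\prod_{i=0}^{h-1}\{(2h-i)\ell\}$ such sequences, and so at least $\binom{2h}h\ell^h\ge2^h\ell^h$ such sets.

Each of these sets is critical. Indeed, let $I$ be a nonempty subset, and let $u$ be its earliest member. The configurations $\omega^u$ and $\omega^I$ differ only on $I\setminus\{u\}$, which $W(\omega^u)$ avoids. If $W(\omega^I)$ avoided $I$, Lemma 1(b) would give $W(\omega^I)=W(\omega^u)$. The latter contains $u$, a contradiction.

Markov's inequality now gives $\Pr(|R|\ge2h\ell)\le2^{-h}$. Finally, $|R_j|\le|R|+\ell$. ∎

### A.2 Proof of Theorem 1

Suppose $X_j=\sum_tb_{jt}I[A_{jt}]$, where $b_{jt}\ge0$ and each $A_{jt}\subseteq\{Y_j=1\}$ is certified by $W_j$ whenever it occurs. Then $F^2-\widehat V$ is the sum of $X_jX_k$ over ordered pairs of cases in different lineages. By Lemma 1(a) and disjoint occurrence,
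$$E(F^2)-E(\widehat V)\le\sum_{j,t}\sum_{k,t'}b_{jt}b_{kt'}\Pr(A_{jt}\square A_{kt'})\le(EF)^2,$$
which is (2).

Under Bernoulli assignment, take $A_{jt}=\{Z_j=t,Y_j=1\}$ and $b_{jt}=w_j(t)$. Under mixed assignment, take the decreasing events $\{Y_j=1\}$ and $\{Z_j=0,Y_j=1\}$, with coefficients $w_j(1)$ and $w_j(0)-w_j(1)$.

For arbitrary weights, let $F^\pm=\sum_rF_r^\pm$. Then $\operatorname{Var}(F)\le2\operatorname{Var}(F^+)+2\operatorname{Var}(F^-)\le2E(\widehat V)$. ∎

### A.3 Proof of Theorem 2 and Its Corollary

By Assumption 2, $Y_j$ and $(1-Z_j)Y_j$ are nonincreasing in every coordinate of $\omega$. For indirect and overall effects, Harris's inequality therefore gives $\operatorname{Cov}(F^+,F^-)\ge0$. For the total effect with separated groups, $F^+$ and $F^-$ are independent. In all three cases (2) follows by applying Theorem 1 to $F^+$ and $F^-$.

For direct effects, let $H_{jk}$ be the event that $j$ and $k$ are cases in the same lineage with $Z_j=Z_k$. Then $F^2-\widehat V=\sum_{j\ne k}X_jX_kI[H_{jk}^c]$. It suffices to prove
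$$E(X_jX_kI[H_{jk}^c])\le E(X_j)E(X_k),\qquad j\ne k.\tag{A.1}$$
This is trivial if either individual has zero weights. Otherwise, rescale so that $w_j(z)=(-1)^z/\Pr(Z_j=z)$, and likewise for $k$.

Let $Y_j^{st}$ and $Y_k^{st}$ be the outcomes when $(Z_j,Z_k)$ is set to $(s,t)$. Let $p_s$ be the probability, with $Z_j$ set to $s$, that $c_j=1$ and an open path avoiding $k$ ends at $j$. Define $q_s$ in the same way with $j$ and $k$ interchanged. Put $\bar p=E(Y_j^{10})$ and $\bar q=E(Y_k^{01})$. Then $p_1\le\min(p_0,\bar p)$ and $q_1\le\min(q_0,\bar q)$.

Given $Z_j=Z_k=s$, disjoint occurrence bounds by $p_sq_s$ the probability that $j$ and $k$ are cases in different lineages. Harris's inequality gives $E(Y_j^{10}Y_k^{10})\ge\bar pq_0$ and $E(Y_j^{01}Y_k^{01})\ge p_0\bar q$. So the left side of (A.1) is at most
$$B=p_0q_0+p_1q_1-\bar pq_0-p_0\bar q.$$
By monotonicity,
$$E(X_j)=E(Y_j^{0Z_k}-Y_j^{1Z_k})\ge\max(0,p_0-\bar p),$$
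and similarly $E(X_k)\ge\max(0,q_0-\bar q)$.

If $p_0\ge\bar p$ and $q_0\ge\bar q$, then $B\le(p_0-\bar p)(q_0-\bar q)$, which gives (A.1). If $p_0<\bar p$, then $B=(p_0-\bar p)q_0+(p_1q_1-p_0\bar q)\le0$, which again gives (A.1). The case $q_0<\bar q$ is symmetric.

For the corollary, let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $F_i$ given $S_i=1$. Let $\sigma_\mu^2$ be the variance of $\mu_1,\dots,\mu_N$ with divisor $N-1$. The groups are independent given the first stage, so
$$\operatorname{Var}\Big(\frac1C\sum_iS_iF_i\Big)=\Big(1-\frac CN\Big)\frac{\sigma_\mu^2}C+\frac1{CN}\sum_i\sigma_i^2,\qquad E(s^2)=\sigma_\mu^2+\frac1N\sum_i\sigma_i^2.$$
The bias of the proposed estimator is therefore $N^{-2}\sum_i\{E(\widehat V_i\mid S_i=1)-\sigma_i^2\}$, which is nonnegative by Theorems 1 and 2. ∎

### A.4 Proof of Theorem 3

Here and in Section A.5, $x\lesssim y$ means that $x$ is at most a constant multiple of $y$, uniformly in large $n$. Multiply all weights by $n$. They are then bounded, and $\rho m_2\le E(\widehat V)\lesssim m_2$.

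We have $m_3\ge m_2$, and Hölder's inequality gives $m_2\le n^{1/3}m_3^{2/3}$. Thus, under either mechanism,
$$\kappa\ge m_2^{-1/2},\qquad \kappa\ge n^{-1/2}.\tag{A.2}$$
In particular, Assumption 3(c) implies $m_2\to\infty$ and $\ell=o(n^{1/5})$.

Theorem 3 follows from the next lemma and Slutsky's theorem. Martingale differences were bounded along fastest paths by Kesten (1993), and resampling was used for normal approximation by Chatterjee (2008). The additional step here is to control second differences through Lemma 2.

**Lemma 3.** Suppose Assumptions 1 and 3(c) hold under Bernoulli assignment. Let the weights be uniformly bounded but otherwise arbitrary, and let $H=\sum_jX_j+\sum_jb_jZ_j$ with $|b_j|\lesssim(m_2/n)^{1/2}$. If $\operatorname{Var}(H)/m_2\to\sigma^2$, then $(H-EH)/m_2^{1/2}\to N(0,\sigma^2)$ in distribution. In any case, $E|\widehat V-E\widehat V|=o(m_2)$.

*Proof. Step 1: First differences.* Let $D_u(\omega)$ be the number of cases whose chain contains $u$. These cases lie in one lineage by Lemma 1(a), so
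$$\sum_uD_u^p=\sum_{j:Y_j=1}\ \sum_{u\in W_j}D_u^{p-1}\le\ell\sum_r|L_r|^p.$$
With $\bar D_u=D_u(\omega)+D_u(\omega^u)$, it follows that
$$\sum_uE(\bar D_u^p)\le2^p\ell m_p.\tag{A.3}$$

Suppose that $X_j$, or the lineage membership of $j$, differs between $\omega$ and $\omega^u$. Then in one of the two configurations $j$ is a case whose chain contains $u$. For $j=u$ this is immediate. For $j\ne u$, we have $c_j=1$ in both configurations, and the claim follows from Lemma 1(b). At most $\bar D_u$ individuals are therefore affected, and $|\Delta_uH|\lesssim\bar D_u+|b_u|$.

Let $\mathcal F_v=\sigma(\omega_1,\dots,\omega_v)$ and
$$\xi_v=E(H\mid\mathcal F_v)-E(H\mid\mathcal F_{v-1})=E(\Delta_vH\mid\mathcal F_v).$$
By (A.2) and (A.3),
$$\sum_vE|\xi_v|^3\lesssim\ell m_3+n^{-1/2}m_2^{3/2}\lesssim\ell\kappa m_2^{3/2}=o(m_2^{3/2}).\tag{A.4}$$
For the normal limit, it remains to show that $Q_0=\sum_vE(\xi_v^2\mid\mathcal F_{v-1})$ concentrates at its mean $\operatorname{Var}(H)$.

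*Step 2: Truncation.* For $\theta>0$ to be chosen, put $\tau=\theta m_2^{1/2}$ and
$$Q=\sum_vE\{\min(\xi_v^2,\tau^2)\mid\mathcal F_{v-1}\}.$$
By (A.4),
$$E|Q_0-Q|\le\tau^{-1}\sum_vE|\xi_v|^3\lesssim\ell\kappa m_2/\theta.\tag{A.5}$$

*Step 3: Second differences.* Fix $u$, and let $\mathcal G_v=\sigma(\omega_1,\dots,\omega_v,\omega_u')$. Only the terms of $Q$ with $v>u$ depend on $\omega_u$. For these, $\Delta_u\xi_v=E(\Delta_u\Delta_vH\mid\mathcal G_v)$. The function $\min(x^2,\tau^2)$ is $2\tau$-Lipschitz, and the linear part of $H$ has zero second differences. Hence
$$|\Delta_uQ|\le2\tau\sum_{v>u}\sum_jE\big(|\Delta_u\Delta_vX_j|\,\big|\,\mathcal G_{v-1}\big),$$
where
$$\Delta_u\Delta_vX_j=\{X_j(\omega)-X_j(\omega^u)\}-\{X_j(\omega^v)-X_j(\omega^{\{u,v\}})\}.$$
If this is nonzero, at least one of the two terms in braces is nonzero. Exchanging $\omega_v$ and $\omega_v'$ interchanges these terms and preserves the conditional distribution given $\mathcal G_{v-1}$. Since the weights are bounded,
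$$|\Delta_uQ|\lesssim\tau\sum_{v>u}E(e_{uv}\mid\mathcal G_{v-1}),\qquad e_{uv}=\#\{j:\Delta_uX_j\ne0,\ \Delta_u\Delta_vX_j\ne0\}.$$

To remove the conditioning, put $g_v=E(e_{uv}\mid\mathcal G_{v-1})$ and $g=\sum_{v>u}g_v$. Then
$$E(g^2)\le2\sum_{v>u}E\Big(g_v\sum_{u<t\le v}g_t\Big)=2\sum_{v>u}E\Big(e_{uv}\sum_{u<t\le v}g_t\Big)\le2E\Big(g\sum_{v>u}e_{uv}\Big).$$
By the Cauchy–Schwarz inequality,
$$E(\Delta_uQ)^2\lesssim\tau^2E\Big(\sum_{v>u}e_{uv}\Big)^2.\tag{A.6}$$

Let $R_j^{(u)}$ be the set $R_j$ of Lemma 2, computed after exchanging $\omega_u$ and $\omega_u'$. It has the same distribution as $R_j$. If $\Delta_u\Delta_vX_j\ne0$, then $X_j(\omega)\ne X_j(\omega^v)$ or $X_j(\omega^u)\ne X_j(\omega^{\{u,v\}})$, so $v\in R_j\cup R_j^{(u)}$. Therefore
$$\sum_{v>u}e_{uv}\le\bar D_u\max_j\big(|R_j|+|R_j^{(u)}|\big).$$
Apply Lemma 2 with $h=\lceil6\log_2n\rceil$. The maximum is at most $2(2h+1)\ell$ outside an event of probability at most $2n^{-5}$. On that event we use $\sum_ve_{uv}\le n^2$. The Efron–Stein inequality, (A.6), and (A.3) now give
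$$\operatorname{Var}(Q)\lesssim\tau^2(\ell^3m_2\log^2n+1)\lesssim\theta^2\ell^3m_2^2\log^2n.\tag{A.7}$$

*Step 4: Conclusion.* Choose $\theta^2=\kappa/(\ell^{1/2}\log n)$. By (A.5) and (A.7),
$$E|Q_0-\operatorname{Var}(H)|\lesssim(\kappa\ell^{5/2}\log n)^{1/2}m_2=o(m_2).$$
Together with (A.4), this verifies the conditions of the martingale central limit theorem.

Finally, let $\widetilde V$ be (1) with each square truncated at $\tau^2$. Then $E|\widehat V-\widetilde V|\lesssim m_3/\tau$. Each affected individual in Step 1 changes at most two of the totals $F_r^\pm$, by bounded amounts, so $|\Delta_u\widetilde V|\lesssim\tau\bar D_u$. By the Efron–Stein inequality and (A.3),
$$E|\widehat V-E\widehat V|\lesssim(\kappa/\theta+\theta\ell^{1/2})m_2=o(m_2).\qquad∎$$

### A.5 Proof of Theorem 4

Order the members of each group uniformly at random, independently across groups and of $\mathbf U=(U_1,\dots,U_n)$. Let $\mathbf Z(\mathbf k)$ vaccinate the first $k_i$ members of group $i$. Independently, draw independent binomial$(n_i,\alpha_i)$ variables $K_i^*$. Then $\mathbf Z(\mathbf K)$ is a mixed assignment and $\mathbf Z(\mathbf K^*)$ is a Bernoulli assignment. Use the same $\mathbf U$ for both, and mark Bernoulli quantities with an asterisk.

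*Step 1: The lineage statistics are close.* Call a configuration *bad* if, for some $j$, there are more than $b=c\ell\log n$ individuals $u$ such that switching $Z_u$ alone changes $(W_j,Z_j)$. Here $c$ is a constant to be chosen.

Apply Lemma 2 under Bernoulli assignment with $\mathbf U$ held fixed. Each such $u\ne j$ belongs to $R_j$ if its resampled treatment differs from $Z_u$. These events are independent given the configuration, and each has probability at least $\rho$. By Chebyshev's inequality, for large $n$, a bad configuration has $\max_j|R_j|\ge\rho(b-1)/2$ with conditional probability at least $1/2$. By Lemma 2, we can thus choose $c$ so that the Bernoulli configuration is bad with probability at most $n^{-N-3}$.

Move from $\mathbf K$ to $\mathbf K^*$ by unit steps, monotonically and one group at a time. This route visits $\mathbf k$ only if each $k_i$ lies between $K_i$ and $K_i^*$. The distribution of $K_i^*$ is unimodal with mode $K_i$, so this has probability at most $(n+1)^N\Pr(\mathbf K^*=\mathbf k)$. Because $\mathbf K^*$ is independent of the orderings and of $\mathbf U$, summing over $\mathbf k$ shows that the route meets a bad configuration with probability $O(n^{-3})$. By Hoeffding's inequality, $\max_i|K_i^*-K_i|\le(2n\log n)^{1/2}$ except with probability $O(n^{-4})$.

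Condition on $\mathbf U$ and on a value of $\mathbf K^*$ within this range. Traversed from either end, the sequence of assignments is a Markov chain. For large $n$, each step switches an individual chosen uniformly from at least $\rho^2n/2$ candidates. Fix at most three individuals and the starting assignment. The probability that some step out of a configuration that is not bad changes $(W_j,Z_j)$ for one of them is at most
$$\eta=N(2n\log n)^{1/2}\,\frac{3b}{\rho^2n/2}.$$
Since $\ell=o(n^{1/5})$, we have $\eta\to0$.

Let $T$ be $\sum_r|L_r|^p$ with $p=2$ or 3, or let $T=\widehat V$ with $p=2$. In each case $T$ is a sum of bounded terms indexed by $p$-tuples of individuals. Given $\mathbf U$, a term is determined by $(W_j,Z_j)$ for the members of its tuple. It vanishes unless they are all cases in one lineage. If a term differs between the two ends of the route, this last event holds at one end, and we apply the preceding bound starting from that end. Summing over tuples, and using $T\lesssim n^3$ on the exceptional events, gives
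$$E|T-T^*|\lesssim\eta(m_p+m_p^*)+1.$$

It follows that $m_p^*/m_p\to1$ for $p=2,3$, and that $E|\widehat V-\widehat V^*|=o(m_2)$. Thus Assumption 3(c) also holds under Bernoulli assignment. Lemma 3 and Assumption 3(b) then give
$$\widehat V/E(\widehat V^*)\to1\quad\text{in probability.}\tag{A.8}$$

*Step 2: Conditioning on the numbers vaccinated.* This step uses the monotonicity argument of Nerman (1998). Let $\bar w$ bound the absolute weights, and put
$$F_2=\bar w\sum_j(3-2Z_j)Y_j,\qquad F_1=F+F_2.$$
Both statistics have nonnegative weights that are nonincreasing in $z$. By Assumption 2, both are nonincreasing in $\mathbf Z$.

Let $\mathbf x(\mathbf k)$ be $(F_1-EF_1^*,\,F_2-EF_2^*)/(m_2^*)^{1/2}$ evaluated at $\mathbf Z(\mathbf k)$. Let $\mathbf y$ have coordinates $(K_i^*-K_i)/\{n_i\alpha_i(1-\alpha_i)\}^{1/2}$. By Theorem 1, $\mathbf x(\mathbf K^*)$ has bounded second moments. Given a subsequence, pass to a further one along which the covariance matrix of $(\mathbf x(\mathbf K^*),\mathbf y)$ and the ratio $E(\widehat V^*)/m_2^*$ both converge. The latter limit is positive.

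By Lemma 3 and the Cramér–Wold device, $(\mathbf x(\mathbf K^*),\mathbf y)$ has a centered normal limit with the limiting covariance matrix. Write this limit as $(\Gamma\mathbf y_\infty+\boldsymbol\zeta,\mathbf y_\infty)$. Here $\Gamma$ is a fixed matrix, $\mathbf y_\infty$ is standard normal, and $\boldsymbol\zeta$ is centered normal and independent of $\mathbf y_\infty$.

Let $f:\mathbb R^2\to\mathbb R$ be Lipschitz and nondecreasing in each coordinate. The vector $\mathbf x(\mathbf k)$ is nonincreasing in $\mathbf k$, and $\mathbf x(\mathbf K)$ is independent of $\mathbf y$. Hence, for $\epsilon>0$,
$$E\{f(\mathbf x(\mathbf K^*))\mid\mathbf y\in[0,\epsilon]^N\}\le Ef(\mathbf x(\mathbf K))\le E\{f(\mathbf x(\mathbf K^*))\mid\mathbf y\in[-\epsilon,0]^N\}.$$
By uniform integrability, the outer terms converge to the corresponding conditional expectations under the normal limit. Letting $\epsilon\to0$ gives $Ef(\mathbf x(\mathbf K))\to Ef(\boldsymbol\zeta)$.

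Approximating indicators of upper quadrants by such functions shows that $\mathbf x(\mathbf K)\to\boldsymbol\zeta$ in distribution. Taking $f$ to be a coordinate shows that $E\mathbf x(\mathbf K)\to\mathbf0$. Therefore, under mixed assignment,
$$(F-EF)/(m_2^*)^{1/2}\to\zeta_1-\zeta_2\quad\text{in distribution.}$$
Because $\boldsymbol\zeta$ is independent of $\mathbf y_\infty$, we have $\operatorname{Var}(\zeta_1-\zeta_2)\le\lim\operatorname{Var}(F^*)/m_2^*$. Combining this with (A.8) proves the theorem. ∎

### A.6 Proof of Theorem 5

Let $M=\lceil n^{1-\beta}\rceil$ individuals be unrecorded carriers, each infected at time 0 with probability $q$, independently. Attach each remaining individual to one carrier. That individual becomes a case at time $1/2$ if the carrier is infected, and is not infected otherwise. Treatment has no effect, and $\overline Y_1=q(1-M/n)$ whatever the attachments. Consider $q_0=1/2$ and $q_1=1/2+1/(10M^{1/2})$.

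Draw the attachments independently and uniformly. By a Chernoff bound, with probability tending to 1 no carrier has more than $2n^\beta$ attachments, and then both models lie in $\mathcal M_n$. Let $P_q$ be the distribution of treatments and outcomes, averaged over the attachments. Given the fraction $\hat q$ of infected carriers, the outcomes of the other individuals are independent Bernoulli$(\hat q)$ variables.

The total variation distance between $P_{q_0}$ and $P_{q_1}$ is therefore at most that between the binomial$(M,q_0)$ and binomial$(M,q_1)$ distributions. The Kullback–Leibler divergence of the second from the first is at most $4M(q_1-q_0)^2=.04$. By Pinsker's inequality, the distance is less than .15.

Under $P_{q_0}$, the interval thus contains both values of $\overline Y_1$ with probability at least $.65-o(1)$. Its length is then at least $(1-M/n)/(10M^{1/2})$, which exceeds $n^{(\beta-1)/2}/11$ for large $n$.

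Now $P_{q_0}$ is also a mixture, over $\hat q$, of models with no transmission, in which each noncarrier is infected from outside with probability $\hat q$. With probability tending to 1, $\hat q\ge1/3$, and such a model then lies in $\mathcal M_n$. For large $n$, at least one of these models must give the length bound with probability at least $1/2$. ∎
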